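\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{prop}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cU}{\mathcal{U}}


\begin{document}

\title[Residual tracking under every row order]{On the storage needed by constant-coefficient residual-tracking Kaczmarz methods to tolerate every row order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Xie, Qi, and Han showed that two vectors and one tracked residual per row make the randomized Kaczmarz method converge linearly to the least-squares solution of an inconsistent $m\times n$ system. Their method imitates an ideal iteration whose error never increases, whatever the order of the rows. We show that this stability cannot be imitated cheaply. Consider any linear method with constant coefficients that reads one unit row per step and keeps $N$ vectors and any number of private scalars per row. Let $m>n\ge3$, and suppose that under some sampling the method converges in mean square, at a common linear rate, on all systems with $A^\top A\succeq I/4$. If $N\le m-3$, then on one of these systems it diverges exponentially along an almost cyclic order, and its high moments are unbounded under every proper sampling. Nor can such a method have a convergence factor $1-\varepsilon\min_ip_i$, with $\varepsilon>0$ fixed, for all sampling probabilities $p$. An incremental Cimmino method with $N=m$ has none of these defects, so the threshold is determined to within two vectors. We also treat arbitrary time-invariant affine row methods on full-column-rank matrices with rows of norm at most one. There, the least storage that allows convergence together with a stability bound uniform in the system and the sampling is exactly $mn$ numbers.
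\end{abstract}

\maketitle

\section{Introduction}

This paper concerns row-action methods for a possibly inconsistent linear system
\[
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m .
\]
The target is $x^*=A^\dagger b$, and one step may read one row $a_i$ of $A$ together with $b_i$. The randomized Kaczmarz (RK) method \cite{SV} reaches $x^*$ at a linear rate when the optimal residual $r^*=Ax^*-b$ vanishes. Otherwise it only approaches a neighborhood of $x^*$ \cite{Needell}.

Xie, Qi, and Han \cite{XQH} remove this obstacle by tracking $r^*$. They start from an ideal method, RK$^*$, which for rows of unit norm reads
\[
x^{k+1}=x^k-\bigl(\langle a_{i_k},x^k\rangle-b_{i_k}-r^*_{i_k}\bigr)a_{i_k},\qquad x^0=0,
\]
and replace the unknown $r^*$ by a table of recently observed residuals. The resulting method VRRK-AS and its accelerated version AVRRK-AS have constant parameters, store $O(m+n)$ numbers, and converge linearly in expectation.

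A step of RK$^*$ projects the error orthogonally. Hence RK$^*$, like RK on a consistent system, has two further properties.
\begin{itemize}
\item[(P1)] The error never increases, in whatever order the rows arrive.
\item[(P2)] The same update converges under all positive sampling probabilities $p$, with mean-square factor $1-\sigma_{\min}^2(A)\min_ip_i$.
\end{itemize}
The theorems of \cite{XQH} give neither property: they bound second moments, and their parameters are computed from $p$. One might hope to recover (P1) or (P2) by damping the tracker, adding momentum, or tracking several quantities per row. We prove that no linear modification of this kind with constant coefficients succeeds unless it stores almost one vector per row, which is as much as the matrix itself.

\subsection{Our contribution}

We study \emph{residual-tracking methods} (Definition \ref{def-rt}). They are linear, have constant coefficients, and read one unit row per step. They keep $N$ vectors, and each row has any fixed number of scalars that only its own steps access. Let $m>n\ge3$.

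\begin{itemize}
\item[1.] Suppose that, under some sampling, such a method converges in mean square at a common linear rate on all systems with $A^\top A\succeq I/4$. If $N\le m-3$, then on one of these systems it diverges exponentially along an almost cyclic order. Even under the sampling for which it was designed, its largest error has a polynomial lower tail bound, and its high moments are unbounded (Theorem \ref{thm-order}).
\item[2.] If $N\le m-3$, there is no $\varepsilon>0$ for which one set of coefficients gives the factor $1-\varepsilon\min_ip_i$ on these systems for all $p$ (Theorem \ref{thm-sampling}). VRRK-AS attains this factor with $\varepsilon=1/32$ when it is told $p$. Both results hold for every $N$ if the vectors are recombined in the same way at every row, as they are in \cite{XQH}.
\item[3.] A known incremental form of Cimmino's method avoids all of this with $N=m$ (Theorem \ref{thm-cimmino}), so the least possible $N$ lies between $m-2$ and $m$. We then allow arbitrary time-invariant affine updates and rows of norm at most one. In that class, convergence on all full-column-rank systems, with a stability bound uniform in the system and the sampling, needs $mn$ stored numbers, and $mn$ suffice (Theorem \ref{thm-affine}).
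\end{itemize}

\subsection{Related work}

\subsubsection{Kaczmarz methods for inconsistent systems}
The solution $x^*$ can also be reached with column access \cite{ZF}, vanishing relaxation \cite{CEG}, or tail averaging \cite{EGW}. Herman, Lent, and Hurwitz \cite{HLH} apply Kaczmarz's method to the consistent system $Ax+\sqrt\lambda\,y=b$. This needs one vector and one scalar per row and is monotone in every order, but its limit is the ridge solution. Our results show that this construction has no counterpart at $\lambda=0$ among residual-tracking methods with few vectors.

\subsubsection{Variance reduction, delays, and tails}
VRRK-AS is the least-squares form of SAGA \cite{SAGA} and JacSketch \cite{GRB}. Finito \cite{Finito}, MISO \cite{MISO}, and DAve-PG \cite{MIM} store one vector per component instead. The closest positive result is due to Mishchenko, Iutzeler, and Malick \cite{MIM}. They prove convergence of DAve-PG with stepsizes independent of the delays, and they point out that stale gradients applied at the current iterate can be harmful. High-probability bounds for SAGA, based on limiting the staleness of its table, are given in \cite{ZHM}. That rare expanding products create heavy tails is classical \cite{Kesten}, and is known for stochastic gradient descent \cite{GSZ}. What we add is that such products are unavoidable in a whole class of methods.

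\subsubsection{Lower bounds}
The closest negative results concern minimal lifting. Ryu \cite{Ryu}, for $m=3$, and Malitsky and Tam \cite{MT}, for all $m\ge2$, prove that a frugal resolvent splitting of $m$ maximally monotone operators carries at least $m-1$ vectors. Their arguments use the fixed-point equations. No such argument can apply here, since VRRK-AS encodes $x^*$ with two vectors. Oracle lower bounds such as \cite{Arjevani,EGW} count accesses and not storage. We borrow from \cite{ASS} the idea that exactness constrains the characteristic polynomial of a stationary linear iteration at $1$, and we use minimal realizations from the theory of rational series \cite{BR}. To our knowledge, no storage lower bound was known for least-squares row-action methods that are stable in every order.

\subsection{Organization}
Section 2 defines the class of methods and examines VRRK-AS. Section 3 states the lower bounds for residual tracking. Section 4 gives the matching method and the exact threshold for affine methods. Section 5 concludes, and all deferred proofs are in the appendix.

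\section{Preliminaries}

\subsection{Notations}
We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean or operator norm, $e_j$ for the $j$-th coordinate vector, and $\sigma_{\min}(A)$ for the least nonzero singular value. Rows are treated as column vectors.

\subsection{Row orders and samplings}
A row order is a sequence $i_0,i_1,\dots$ in $[m]$. It is \emph{almost cyclic} if, for some $L$, any $L$ consecutive terms contain every index. A \emph{sampling} is a probability vector $p$ from which the indices are drawn independently, one per step. We write $\mathbb P_p$ and $\E_p$ for probability and expectation under $p$. The sampling is \emph{proper} if $p_{\min}:=\min_ip_i>0$.

\subsection{Residual-tracking methods}

\begin{definition}\label{def-rt}
A residual-tracking method with $N$ vectors and $s$ scalars per row acts on systems with unit rows. Its state consists of $U\in\R^{n\times N}$ and trackers $\bar r_1,\dots,\bar r_m\in\R^s$. A step with row $i$ is
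\begin{equation}\label{step}
(\xi,\bar r_i^{+})=F_i(U^\top a_i,\bar r_i,b_i),\qquad U^{+}=UM_i+a_i\xi^\top ,
\end{equation}
and leaves the other trackers unchanged. The iterate is $x=Uc$. The linear maps $F_i:\R^{N+s+1}\to\R^{N+s}$, the matrices $M_i\in\R^{N\times N}$, and the vector $c\in\R^N$ are fixed. The initial state is linear in $b$ and polynomial in the entries of $A$.
\end{definition}

The coefficients may be tuned to $m$, $n$, a sampling, and bounds on the singular values. They may not otherwise depend on the system, nor on the iteration number. The initialization may use a full pass over the data.

With one row per step and $i=i_k$, VRRK-AS \cite[Algorithm 1]{XQH} is
\begin{equation}\label{vrrk}
\begin{gathered}
\Delta^k=\langle a_i,x^k\rangle-b_i-\bar r^k_i,\qquad
x^{k+1}=x^k-\alpha\bigl(e^k+\Delta^ka_i/p_i\bigr),\\
e^{k+1}=e^k+\Delta^ka_i,\qquad \bar r^{k+1}_i=\bar r^k_i+\Delta^k,
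\end{gathered}
\end{equation}
with $x^0=0$, $\bar r^0=-b$, and $e^0=-A^\top b$, so that $e^k=A^\top\bar r^k$. Here $N=2$ and $s=1$. For any values of its parameters, AVRRK-AS has $N=4$ and $s=1$. In both methods $M_1=\dots=M_m$.

Fix integers $n\ge3$, $g\ge1$, and $m\ge(n+1)g$. We test a method only on the class
\[
\cU_g=\bigl\{A\in\R^{m\times n}:\ \|a_i\|=1\text{ for all }i,\ \ A^\top A\succeq\tfrac g4I\bigr\},
\]
and define its convergence factor under $p$ by
\[
\rho(p)=\sup_{A\in\cU_g,\ b\in\R^m}\ \limsup_{k\to\infty}\bigl(\E_p\|x^k-x^*\|^2\bigr)^{1/k}.
\]
The introduction describes the case $g=1$. For $g=\lfloor m/(n+1)\rfloor$, all matrices in $\cU_g$ have $\|A\|_F^2/\sigma_{\min}^2(A)\le8(n+1)$, while the least possible value for rank $n$ is $n$. The usual analysis of SAGA gives the following benchmark.

\begin{prop}\label{prop-vrrk}
For every proper $p$, the method \eqref{vrrk} with $\alpha=p_{\min}/8$ has $\rho(p)\le1-p_{\min}/32$.
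\end{prop}

\subsection{Stale residuals lead to instability}
For \eqref{vrrk} itself, (P1) fails for a simple reason. Let $a_1$ be orthogonal to the other rows, let $b_1=1$, and put $u=\langle a_1,x\rangle-1$ and $v=\bar r_1$. A step with row $1$ followed by $L$ steps with other rows gives
\[
u^{+}=(1-\alpha/p_1-\alpha L)u+(\alpha/p_1-\alpha)v,\qquad v^{+}=u .
\]
If $L\ge3/\alpha$ and $|v|\le|u|$, then $|u^+|\ge2|u|$. Since $u=v=-1$ initially, the method diverges along a periodic order for every $\alpha>0$. The cause is the drift $-\alpha e^k$, which looks like a repairable feature of one algorithm. The next section shows that it is not.

\section{Lower bounds for residual tracking}

In this section the method is a residual-tracking method, $s$ is arbitrary, and at least one of the following conditions holds:
\begin{equation}\label{cond}
\text{(i) } g=1\text{ and }N\le m-3;\qquad
\text{(ii) } 2N\le m-3g;\qquad
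\text{(iii) } M_1=\dots=M_m .
\end{equation}

\subsection{Row orders and tails}

\begin{theorem}\label{thm-order}
Assume \eqref{cond}, and suppose that $\rho(p^0)<1$ for some proper sampling $p^0$. Then there is a system with $A\in\cU_g$ for which the following hold.
\begin{itemize}
\item[(a)] Along some almost cyclic order, $\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}>1$.
\item[(b)] For every proper $p$, including $p^0$, there are $c_0,\gamma>0$ such that
\[
\mathbb P_p\Bigl(\sup_k\|x^k-x^*\|\ge R\Bigr)\ge c_0R^{-\gamma}\qquad\text{for all }R\ge1,
\]
and $\sup_k\E_p\|x^k-x^*\|^q=\infty$ for every $q>\gamma$.
\end{itemize}
\end{theorem}

\begin{remark}
Thus the mean-square guarantees of \cite{XQH} cannot be upgraded on $\cU_g$ to bounds on every trajectory, or on all moments, by any fixed choice of parameters or any redesign that satisfies \eqref{cond}. The window length, the growth rate, and $\gamma$ depend on the method, and we do not estimate them.
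\end{remark}

\subsection{Unknown sampling probabilities}

\begin{theorem}\label{thm-sampling}
Assume \eqref{cond}. For every $\varepsilon>0$ there is a proper sampling $p$ with $\rho(p)>1-\varepsilon p_{\min}$.
\end{theorem}

Hence a fixed method either fails to converge linearly on $\cU_g$ for some $p$, or loses an unbounded factor in its rate against Proposition \ref{prop-vrrk}.

\begin{remark}
Both proofs use one family of systems. Two groups of rows meet at a small angle $2\phi$, and a third group $G$ is tilted by an angle $t$ toward the direction that those two barely see. As a function of $t$, the solution has a complex pole at distance $O(\phi)$ from $0$. Exactness forces a characteristic polynomial of the method, evaluated at $1$, to vanish at that pole. Condition \eqref{cond} lets us choose $G$ so that this value is not small at $t=0$. Its degree in $t$ is bounded, so it must be large at some $t\in[\pi/4,\pi/2]$, where the system belongs to $\cU_g$.
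\end{remark}

\section{Sharpness and general affine methods}

\subsection{An incremental Cimmino method}
Starting from $y_1^0=\dots=y_m^0=0$, let
\begin{equation}\label{cimmino}
x^k=\frac1m\sum_{i=1}^my_i^k,\qquad
y_{i_k}^{k+1}=x^k-\bigl(\langle a_{i_k},x^k\rangle-b_{i_k}\bigr)a_{i_k},
\end{equation}
and leave the other $y_i$ unchanged. This is a residual-tracking method with $N=m$ and $s=0$. It is the least-squares case of the iteration in \cite{Finito,MISO,MIM}, and the first bound below follows the maximum-norm argument of \cite{MIM}.

\begin{theorem}\label{thm-cimmino}
Let $A\ne0$ have rows of norm at most one, and put $R_0=\|x^*\|+\|b\|$. Then \eqref{cimmino} satisfies $\|x^k-x^*\|\le R_0$ along every order. For every proper $p$,
\[
\E_p\|x^k-x^*\|^2\le\frac{R_0^2}{mp_{\min}}\Bigl(1-\frac{p_{\min}\sigma_{\min}^2(A)}{m}\Bigr)^k .
\]
\end{theorem}

Thus the conclusions of Theorems \ref{thm-order} and \ref{thm-sampling} all fail for a method with $N=m$.

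\subsection{The exact threshold for affine methods}
We now give up the division into vectors and private scalars. Fix $m>n\ge1$, and let $\mathcal B$ be the set of $m\times n$ matrices of rank $n$ with $0<\|a_i\|\le1$ for all $i$. An \emph{affine row method with storage $S$} has the form
\[
z^0=\sum_{i=1}^mb_iv_i(a_i),\qquad z^{k+1}=T_{i_k}(a_{i_k})z^k+b_{i_k}u_{i_k}(a_{i_k}),\qquad x^k=C_0z^k .
\]
Here $C_0\in\R^{n\times S}$, and $T_i$, $u_i$, $v_i$ are arbitrary functions of one row, with values in $\R^{S\times S}$, $\R^S$, $\R^S$. For example, \eqref{vrrk} has $S=m+2n$.

\begin{theorem}\label{thm-affine}
Suppose that an affine row method has the following properties.
\begin{itemize}
\item[(a)] For each $A\in\mathcal B$ there is a proper $p^0$ such that $\E_{p^0}\|x^k-x^*\|\to0$ for all $b$.
\item[(b)] There is $K$ such that $\|\E_px^k\|\le K(\|x^*\|+\|b\|)$ for all $A\in\mathcal B$, all $b$, all $k$, and all proper $p$.
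\end{itemize}
Then $S\ge mn$. The method \eqref{cimmino} has both properties with $S=mn$.
\end{theorem}

\begin{remark}
Property (b) is much weaker than (P1), since it concerns only the mean iterate and $K$ may depend on $m$ and $n$. The proof uses rows of small norm and the uniformity of $K$ in $A$. It does not show divergence on a single system, as Theorem \ref{thm-order} does for the smaller class.
\end{remark}

\section{Concluding remarks}

For $m>n\ge3$, two vectors and $m$ scalars give linear convergence in mean square on $\cU_1$. If the iterates must also stay bounded along every almost cyclic order, a residual-tracking method needs at least $m-2$ vectors, however many scalars it tracks, and $m$ vectors suffice.

Some restriction on the methods is necessary. With one flag per row and a counter, one can accumulate $A^\top(Ax-b)$ at a frozen $x$ and take a gradient step once all rows have been seen. That procedure is monotone in every order and has $O(m+n)$ storage, but it is a full-gradient method with nonlinear bookkeeping.

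We have not decided the cases $N=m-2$ and $N=m-1$. We also have not determined whether a linear method with constant coefficients can be stable in every order and as fast as VRRK-AS on ill-conditioned systems. There, the rate in Theorem \ref{thm-cimmino} is slower by a factor of order $m$.

\section{Appendix. Proof of the main results}

\subsection{Algebraic tools}

Let $X_1,\dots,X_m$ be noncommuting variables. The monomial $X_{i_{k-1}}\cdots X_{i_0}$ stands for the row sequence $i_0,\dots,i_{k-1}$. Under a sampling $p$ this monomial is random and is denoted by $\Omega_k$. With $X_p=\sum_ip_iX_i$ we have $\E_p\Omega_k=X_p^k$. For a complex polynomial $B$ in the $X_i$, let $B(\mathbf 1)$ be the sum of its coefficients and $\|B\|_1$ the sum of their moduli. The first is multiplicative and the second is submultiplicative.

A \emph{module} is a finite-dimensional vector space, over a field containing $\C$, on which the $X_i$ act as linear operators. A \emph{subquotient} is a quotient $W_1/W_0$ of two invariant subspaces. The \emph{composition factors} are the successive quotients of a maximal chain of invariant subspaces. By the Jordan--H\"older theorem, a composition factor of a subquotient of $V\oplus\tilde V$ is isomorphic to one of $V$ or of $\tilde V$.

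We assume convergence only of the iterate, and not of the whole state. The following standard construction \cite{BR} discards the part of the state that does not matter. Let $V$ be a module, $Z$ a linear map into $V$, and $C$ a linear map on $V$. Put $f(B)=CBZ$. Let $V_1$ be spanned by the ranges of the maps $uZ$, and let $V_0$ be the common kernel in $V_1$ of the maps $Cu$, where $u$ runs over all monomials. Monomials of length less than $\dim V$ suffice in both cases. The \emph{minimal module} is $E=V_1/V_0$, and the formula $f(B)=CBZ$ remains valid on $E$.

\begin{lemma}\label{lem-min}
Let the field be $\C$ and let $p$ be proper. There is a constant $c_1$ such that, for all $k$,
\[
\|X_p^k|_E\|\le\E_p\|\Omega_k|_E\|\le c_1\sum_{j=0}^{2\dim V}\E_p\|f(\Omega_{k+j})\| .
\]
\end{lemma}

\begin{proof}
The first inequality is Jensen's. Let $u,u'$ run over the monomials of length less than $\dim V$. The ranges of the $uZ$ span $E$, and the $Cu'$ separate its points. Hence $\|B|_E\|$ is at most a constant times $\sum_{u,u'}\|f(u'Bu)\|$. Take $B=\Omega_k$. A random sequence has a prescribed beginning and end with a fixed positive probability, independently of its middle part.
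\end{proof}

The \emph{degree} of a Laurent polynomial in $w$ is the largest $|j|$ such that $w^j$ occurs in it.

\begin{lemma}\label{lem-alg}
\begin{itemize}
\item[(a)] Let a monic polynomial in $\lambda$ have coefficients that are complex Laurent polynomials in $w$, or in $v$ and $w$. Every monic divisor over the fraction field again has such coefficients, and its degree in $w$ is no larger.
\item[(b)] Let the $X_i$ act on $\mathbb F(y)^\nu$ by matrices over $\mathbb F[y^{\pm1}]$, let $E$ be a subquotient, and let $0\ne y_0\in\mathbb F$. The module obtained by setting $y=y_0$ has a subquotient on which the characteristic polynomial of each $B$ is its characteristic polynomial on $E$, evaluated at $y_0$. We call it a specialization of $E$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The first claim is Gauss's lemma. The highest exponents of $w$ add under multiplication, and so do the lowest. In a monic factor the highest is at least $0$ and the lowest is at most $0$. This gives the second claim.

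(b) Write $E=W_1/W_0$ and $\Lambda=\mathbb F[y^{\pm1}]^\nu$. The successive quotients in $W_0\cap\Lambda\subset W_1\cap\Lambda\subset\Lambda$ are torsion-free over a principal ideal domain, hence free. So $\Lambda$ has a basis adapted to this chain. In that basis the $X_i$ are block triangular over $\mathbb F[y^{\pm1}]$, and the middle blocks represent $E$. The basis remains a basis at $y=y_0$, where the middle blocks give the required subquotient.
\end{proof}

\begin{lemma}\label{lem-kill}
If $1$ is not an eigenvalue of $T\in\C^{d\times d}$, there is a polynomial $q$ with $q(T)=0$, $q(1)=1$, and $\|q\|_1\le2^d$.
\end{lemma}

\begin{proof}
For each eigenvalue $\zeta$ choose $k\ge1$ with $1+|\zeta|^k\le2|1-\zeta^k|$. Any large $k$ works if $|\zeta|\ne1$. If $|\zeta|=1$, take $k$ with $\operatorname{Re}\zeta^k\le0$. Let $q(\lambda)$ be the product of the $d$ polynomials $(\lambda^k-\zeta^k)/(1-\zeta^k)$. It is divisible by the characteristic polynomial of $T$.
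\end{proof}

\subsection{The hard systems}

Throughout this subsection, assume \eqref{cond} and $\rho(p^0)<1$. We first choose the groups of rows. This is the only use of \eqref{cond}.

For $P\subset[m]$, let $V_P$ be the complex module whose elements consist of $U\in\C^{1\times N}$ and trackers $\bar r_i$, $i\in P$. For $i\in P$, the operator $X_i$ is the step \eqref{step} with $a_i=1$ and $b_i=0$. For $i\notin P$, it replaces $U$ by $UM_i$ and fixes the trackers. Call a composition factor \emph{regular} if $1-X_{p^0}$ is invertible on it.

\begin{lemma}\label{lem-select}
There are disjoint sets $P_+,P_-,G\subset[m]$ of size $g$, and a sampling $\hat p$ vanishing exactly on $G$, such that $1-X_{\hat p}$ is invertible on every regular composition factor of $V_{P_+}$ and $V_{P_-}$.
\end{lemma}

\begin{proof}
Let $D_P(p)$ be the product of $\det\sum_ip_i(1-X_i)$ over the regular composition factors of $V_P$. It is a homogeneous polynomial in $p\in\C^m$, and $D_P(p^0)\ne0$. It suffices to choose the sets so that neither $D_{P_+}$ nor $D_{P_-}$ becomes the zero polynomial when the variables indexed by $G$ are set to zero. Their product is then nonzero at some point whose other coordinates are positive, and we normalize that point.

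The operator $\sum_{i\notin P}p_i(1-X_i)$ has rank at most $N$ on $V_P$. Its ranks on the composition factors therefore sum to at most $N$. Since $\det(L+\lambda L')$ has degree at most $\operatorname{rank}L'$ in $\lambda$, the total degree of $D_P$ in the variables $p_i$, $i\notin P$, is at most $N$. Fix a monomial of $D_P$, and let $I_P$ be the set of indices outside $P$ that occur in it. Then $|I_P|\le N$, and this monomial survives if $G$ avoids $P\cup I_P$.

In case (i), for every $i$ there are at least $m-1-N\ge2$ indices $j\notin\{i\}\cup I_{\{i\}}$. This gives at least $2m$ pairs $(i,j)$, so some $j$ is paired with two indices $i_+\ne i_-$. Take $G=\{j\}$ and $P_\pm=\{i_\pm\}$.

In case (ii), take any disjoint $P_\pm$. At least $m-2g-2N\ge g$ indices remain available for $G$.

In case (iii), $D_P$ depends on the variables outside $P$ only through their sum, so any three disjoint sets work.
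\end{proof}

For $\theta=(\phi,t)$ define $A_\theta$ by
\[
a_i=\cos\phi\,e_1\pm\sin\phi\,e_2\quad(i\in P_\pm),\qquad
a_i=\sin t\,e_2+\cos t\,e_3\quad(i\in G).
\]
The remaining $m-3g\ge(n-2)g$ rows are fixed vectors from $e_3,\dots,e_n$, each used at least $g$ times. Let $h\ge g$ of them equal $e_3$, and let $b$ be the indicator vector of $G$.

At $\theta_0=(\pi/4,0)$ we have $A_\theta^\top A_\theta\succeq gI$, so $A_\theta\in\cU_g$ near $\theta_0$. We also have $A_\theta\in\cU_g$ on
\[
\Theta=(0,\pi/4]\times[\pi/4,\pi/2].
\]
Indeed, $A_\theta^\top A_\theta$ is diagonal except for its block on the coordinates $2,3$. On $\Theta$ that block has least eigenvalue at least $g(1-\cos t)>g/4$, and the other diagonal entries are at least $g$. Solving the normal equations on that block gives
\begin{equation}\label{sol}
x_2^*=\frac{h\sin t}{2(h+g)\sin^2\phi+(h-2g\sin^2\phi)\sin^2t}.
\end{equation}
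For $0<\phi<\pi/4$ this function has a pole at $t=\ii\tau_\phi$, where $\tau_\phi>0$ and
\[
\sinh^2\tau_\phi=\frac{2(h+g)\sin^2\phi}{h-2g\sin^2\phi}.
\]
In particular, $\tau_\phi\to0$ as $\phi\to0$.

Append to the state a coordinate $\beta$ that no step changes, and replace $b_i$ by $\beta b_i$ in \eqref{step}. The steps become linear operators on a space $V$ of dimension $\nu=nN+ms+1$. Let $Z$ be the initial state with $\beta=1$, and let $C$ map a state to $e_2^\top Uc-\beta x_2^*$. For a monomial $u$, the number $f(u)$ is the second coordinate of the error after the corresponding row sequence. Put $v=\exp(\ii\phi)$ and $w=\exp(\ii t)$. The entries of the steps and of $Z$ are Laurent polynomials in $v,w$, so
\begin{equation}\label{fB}
f(B)=(\text{a Laurent polynomial in }v,w)-B(\mathbf 1)\,x_2^* .
\end{equation}

Form the minimal module $E$ over the field $\C(v,w)$. Let $d$ be its dimension, and let $\chi_B(\lambda;\phi,t)$ be the characteristic polynomial of $B$ on $E$. It divides the characteristic polynomial of $B$ on $V$. By Lemma \ref{lem-alg}(a), its coefficients are trigonometric polynomials in $\phi$ and $t$. Only the steps in $G$ involve $t$, and their entries have degree at most $2$ in $w$. Hence
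\begin{equation}\label{deg}
\deg_w\chi_B\le2j\nu\quad\text{if each monomial of $B$ has at most $j$ factors $X_i$ with $i\in G$.}
\end{equation}

Let $E_\theta$ be the minimal module at a real value of $\theta$. The construction of $E$ is a finite Gaussian elimination. So, outside the zero set of one nonzero trigonometric polynomial, $\chi_B(\cdot\,;\theta)$ is the characteristic polynomial of $B$ on $E_\theta$ for all $B$. Call such $\theta$ \emph{generic}; these points are dense. If $A_\theta\in\cU_g$ and $p$ is proper, Lemma \ref{lem-min} gives
\begin{equation}\label{decay}
\limsup_{k\to\infty}\bigl(\E_p\|\Omega_k|_{E_\theta}\|\bigr)^{1/k}\le\sqrt{\rho(p)} .
\end{equation}
Letting generic points tend to $\theta_0$, we obtain
\begin{equation}\label{roots}
\text{all roots of }\chi_{X_p}(\cdot\,;\theta_0)\text{ have modulus at most }\sqrt{\rho(p)} .
\end{equation}

The next lemma exploits the pole. A polynomial $\sum_l\mu_l\lambda^l$ \emph{annihilates} a sequence $(\eta_k)$ if $\sum_l\mu_l\eta_{k+l}=0$ for all $k\ge0$. By the Cayley--Hamilton theorem, $\chi_B$ annihilates $(f(B^ku))_k$ for every monomial $u$. This identity of rational functions remains true when $\phi$ is fixed.

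\begin{lemma}\label{lem-pole}
Let $B(\mathbf 1)=1$, let $j$ be as in \eqref{deg}, and fix $\phi\in(0,\pi/4)$ with $\tau_\phi\le1$. Let $\mu(\lambda;t)$ be a monic divisor of $\chi_B(\lambda;\phi,t)$ over $\C(w)$ that annihilates $(f(B^ku))_k$ for some monomial $u$. Then
\[
|\mu(1;0)|\le\kappa_j\,\tau_\phi\max_{\pi/4\le t\le\pi/2}|\mu(1;t)|,
\]
where $\kappa_j$ depends only on $j$ and $\nu$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem-alg}(a), the coefficients of $\mu$ are trigonometric polynomials in $t$ of degree at most $2j\nu$. Put $F(t)=\mu(1;t)$. Inserting \eqref{fB} in $\sum_l\mu_lf(B^lu)=0$ shows that $F(t)x_2^*$ is an entire function of $t$. By \eqref{sol}, $F(\ii\tau_\phi)=0$. Therefore $|F(0)|\le\tau_\phi\max_{|t|\le1}|F'(t)|$, with the maximum over complex $t$. The trigonometric polynomials of degree at most $2j\nu$ form a finite-dimensional space, on which the maximum modulus over $[\pi/4,\pi/2]$ is a norm. The claim follows.
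\end{proof}

At $t=0$ the system decouples, and this factors the characteristic polynomials.

\begin{lemma}\label{lem-factor}
There are complex modules $E'_\phi$ and $E''$, the second independent of $\phi$, such that for all real $\phi$ and all $B$,
\begin{equation}\label{factor}
\chi_B(\lambda;\phi,0)=\det(\lambda-B|_{E'_\phi})\,\det(\lambda-B|_{E''}).
\end{equation}
Moreover, $1-X_{p^0}$ is invertible on $E''$, and $1-X_{\hat p}$ is invertible on $E'_\phi$ for all sufficiently small $\phi>0$.
\end{lemma}

\begin{proof}
Specialize $E$ at $w=1$ by Lemma \ref{lem-alg}(b), with $\mathbb F=\C(v)$. This gives a subquotient $W_1/W_0$ of $V$ at $t=0$. Let $V'$ be the subspace of states supported on the first two rows of $U$ and the trackers of $P_+\cup P_-$. At $t=0$, all rows of $A_\theta$ outside $P_+\cup P_-$ are among $e_3,\dots,e_n$. By \eqref{step}, $V'$ is invariant, and the action on $V/V'$ does not involve $\phi$.

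The module $E'=(W_1\cap V')/(W_0\cap V')$ embeds in $W_1/W_0$, with quotient $(W_1+V')/(W_0+V')$. The latter is a subquotient of $V/V'$, so its characteristic polynomials do not depend on $\phi$. Let $E''$ be any specialization of it, and let $E'_\phi$ be a specialization of $E'$ at $v=\exp(\ii\phi)$, taken as a subquotient of $V'$. This proves \eqref{factor}.

By \eqref{roots}, $1-X_{p^0}$ is invertible on $E''$ and on $E'_{\pi/4}$. At $\phi=\pi/4$ the two row directions $(e_1\pm e_2)/\sqrt2$ are orthonormal, and in this basis $V'=V_{P_+}\oplus V_{P_-}$. So every composition factor of $E'_{\pi/4}$ is a regular composition factor of $V_{P_+}$ or $V_{P_-}$. By Lemma \ref{lem-select}, the trigonometric polynomial $\det(1-X_{\hat p}|_{E'_\phi})$ is nonzero at $\phi=\pi/4$. Its zeros are therefore isolated.
\end{proof}

\subsection{Proof of Theorem \ref{thm-order}}

\begin{proof}
\emph{Step 1: a combination of row sequences that is nilpotent at $t=0$.}
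Let $\phi>0$ be small. Apply Lemma \ref{lem-kill} to $X_{p^0}$ on $E''$ and to $X_{\hat p}$ on $E'_\phi$. This gives polynomials $q$ and $q_\phi$, the first independent of $\phi$. Put
\[
B=X_m\cdots X_1\;q(X_{p^0})\;q_\phi(X_{\hat p}).
\]
Then $B(\mathbf 1)=1$ and $\|B\|_1\le K:=2^d$. Since $B$ vanishes on both modules, $\chi_B(\lambda;\phi,0)=\lambda^d$. Since $\hat p$ vanishes on $G$, \eqref{deg} holds with $j=g+\deg q$, which is independent of $\phi$. Now fix $\phi$ so small that $\tau_\phi\le1$ and $\kappa_j\tau_\phi(1+3K)^d<1$.

Call the monomials of $B$ \emph{blocks}, and let $\ell$ be their largest length. Every block contains every row.

\emph{Step 2: every row sequence has continuations with large error.}
For a monomial $u$, let $\mu_u$ be the monic annihilator of least degree of the sequence $\eta_k=f(B^ku)$ over $\C(w)$. It divides $\chi_B$, so it takes finitely many values as $u$ varies, and $\mu_u(1;0)=1$. By Lemma \ref{lem-pole},
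\begin{equation}\label{large}
|\mu_u(1;t)|>(1+3K)^d
\end{equation}
on some subinterval of $[\pi/4,\pi/2]$.

By minimality, the Hankel determinant $\det(\eta_{k+l})_{0\le k,l<\deg\mu_u}$ is a nonzero rational function of $w$. Where it does not vanish, $\mu_u(\cdot\,;t)$ is still the least annihilator of the numerical sequence. The zeros of all these determinants, over all $u$, form a countable set. Choose $t_u$ outside this set and satisfying \eqref{large}, in such a way that $t_u$ depends only on $\mu_u$. Then $t_u$ takes finitely many values.

Set $t=t_u$. By \eqref{large}, $\mu_u$ has a root $\zeta$ with $|\zeta|>3K$. Write $\mu_u/(\lambda-\zeta)=\sum_{l<d}\pi_l\lambda^l$. The sequence $\sum_l\pi_l\eta_{k+l}$ is geometric with ratio $\zeta$, and it is nonzero by minimality. Thus $\max_{l<d}|\eta_{k+l}|$ is at least a positive constant times $(3K)^k$. On the other hand, $|\eta_{k+l}|\le K^{k+l}\max_\omega|f(\omega u)|$, where $\omega$ runs over products of $k+l$ blocks. Hence there is $c_u>0$ such that, for every $k$, some product $\omega$ of between $k$ and $k+d$ blocks satisfies
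\begin{equation}\label{growth}
|f(\omega u)|\ge c_u3^k\qquad\text{at }\theta=(\phi,t_u).
\end{equation}

\emph{Step 3: conclusion.}
Start with $u_0=1$. Suppose that $u_r$ is a product of $k_r$ blocks. By \eqref{growth} with a large $k$, it extends to a product $u_{r+1}$ of $k_{r+1}>k_r$ blocks with $|f(u_{r+1})|\ge2^{k_{r+1}}$ at $t=t_{u_r}$. Some value $t$ equals $t_{u_r}$ for infinitely many $r$. Take $A=A_{(\phi,t)}$, which lies in $\cU_g$.

The $u_r$ define an infinite row order in which any $2\ell$ consecutive terms contain a whole block. Along it, $\|x^k-x^*\|\ge2^{k/\ell}$ for infinitely many $k$. This proves (a).

For (b), fix $u$ with $t_u=t$. By \eqref{growth}, for every $k$ there is a row sequence of length at most $k\ell+\ell_0$ whose final error is at least $c_u3^k$, where $\ell_0$ is independent of $k$. Its probability is at least $p_{\min}^{\ell_0}3^{-k\gamma}$, where $\gamma=\ell\log_3(1/p_{\min})$. Taking the least $k$ with $c_u3^k\ge R$ gives the tail bound. Letting $k\to\infty$ gives the claim about moments.
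\end{proof}

\subsection{Proof of Theorem \ref{thm-sampling}}

\begin{proof}
Suppose that $\rho(p)\le1-\varepsilon p_{\min}$ for all proper $p$. Then Section 6.2 applies with $p^0$ uniform. Put $X_G=g^{-1}\sum_{i\in G}X_i$. For $\delta>0$ define a proper sampling $p^\delta$ and a polynomial $B_\delta$ by
\[
X_{p^\delta}=\frac{X_{\hat p}+\delta X_G}{1+\delta},\qquad B_\delta=X_{\hat p}+\delta(X_G-1).
\]
Then $B_\delta(\mathbf 1)=1$ and $1-B_\delta=(1+\delta)(1-X_{p^\delta})$.

Let $\theta\in\Theta$ be generic, and work on $E_\theta$. By \eqref{decay}, $\Sigma=\sum_k\E_{p^\delta}\|\Omega_k\|$ is finite. The expectation of $\Omega_k$ on the event that no index lies in $G$ is $(X_{\hat p}/(1+\delta))^k$, so these powers are summable. The expected product up to and including the first visit to $G$ is therefore
\[
Q=\delta X_G(1+\delta-X_{\hat p})^{-1}.
\]
By independence, $Q^l$ is the expected product up to the $l$-th visit, so $\|Q^l\|\le\Sigma$ for all $l$. The eigenvalues of $Q$ thus have modulus at most one. Since $1-B_\delta=(1-Q)(1+\delta-X_{\hat p})$, we get
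\[
|\chi_{B_\delta}(1;\theta)|\le2^d|\chi_{X_{\hat p}}(1+\delta;\theta)| .
\]
By continuity this holds on all of $\Theta$. By \eqref{deg}, the right side does not depend on $t$. Lemma \ref{lem-pole} with $\mu=\chi_{B_\delta}$ now gives, for small $\phi$,
\begin{equation}\label{upper}
|\chi_{B_\delta}(1;\phi,0)|\le2^d\kappa_1\tau_\phi\,|\chi_{X_{\hat p}}(1+\delta;\phi,0)| .
\end{equation}

Fix a small $\phi$, factor both sides by \eqref{factor}, and let $\delta\to0$. On $E'_\phi$ the operator $1-X_{\hat p}$ is invertible, so the ratio
\[
\det(1-B_\delta)\big/\det(1+\delta-X_{\hat p})
\]
tends to $1$. On $E''$, let $r$ be the algebraic multiplicity of $0$ as an eigenvalue of $1-X_{\hat p}$. For small $\delta$ we have $p^\delta_{\min}=\delta/(g(1+\delta))$. By \eqref{roots} and \eqref{factor}, every eigenvalue of $1-B_\delta$ on $E''$ has modulus at least
\[
(1+\delta)\Bigl(1-\sqrt{1-\varepsilon p^\delta_{\min}}\Bigr)\ge\frac{\varepsilon\delta}{2g}.
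\]
All but $r$ of these eigenvalues tend to the nonzero eigenvalues of $1-X_{\hat p}$. So the modulus of the ratio on $E''$ has lower limit at least $(\varepsilon/(2g))^r$. Thus \eqref{upper} yields
\[
(\varepsilon/(2g))^r\le2^d\kappa_1\tau_\phi .
\]
Since $r$ does not depend on $\phi$, this is false for small $\phi$.
\end{proof}

\subsection{Proof of Proposition \ref{prop-vrrk} and Theorems \ref{thm-cimmino} and \ref{thm-affine}}

Below, $\E_k$ denotes expectation conditional on the first $k$ steps.

\begin{proof}[Proof of Proposition \ref{prop-vrrk}]
Put $u=A(x^k-x^*)$ and $v=\bar r^k-r^*$. Since $A^\top r^*=0$, the direction in \eqref{vrrk} is $u_ia_i/p_i+(A^\top v-v_ia_i/p_i)$. Its mean is $A^\top u$, and its second moment is at most $2(\|u\|^2+\|v\|^2)/p_{\min}$. Let $\Phi^k=\|x^k-x^*\|^2+\frac\alpha2\sum_iv_i^2/p_i$. A step replaces $v_i$ by $u_i$, so
\[
\E_k\Phi^{k+1}\le\Phi^k-2\alpha\|u\|^2+\frac\alpha4\bigl(\|u\|^2+\|v\|^2\bigr)+\frac\alpha2\bigl(\|u\|^2-\|v\|^2\bigr)
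\le\Phi^k-\alpha\|u\|^2-\frac\alpha4\|v\|^2 .
\]
Now $\|u\|^2\ge\|x^k-x^*\|^2/4$ and $\|v\|^2\ge p_{\min}\sum_iv_i^2/p_i$. Hence $\E_k\Phi^{k+1}\le(1-p_{\min}/32)\Phi^k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-cimmino}]
Put $d_i=y_i^k-x^*+r_i^*a_i$. The average of these vectors is $\bar d=x^k-x^*\in\operatorname{Range}(A^\top)$. A step with row $i$ replaces $d_i$ by $(I-a_ia_i^\top)\bar d$, whose squared norm is at most $\|\bar d\|^2-\langle a_i,\bar d\rangle^2$. So $\max_i\|d_i\|$ never increases. It starts at most at $R_0$, which proves the first claim.

Let $\Phi^k=\sum_i\|d_i\|^2/p_i$ and $\sigma=\sigma_{\min}(A)$. Since $\sigma^2\le m$ and $m\|\bar d\|^2\le\sum_i\|d_i\|^2$,
\[
\E_k\Phi^{k+1}\le\Phi^k-\sum_i\|d_i\|^2+(m-\sigma^2)\|\bar d\|^2
\le\Phi^k-\frac{\sigma^2}m\sum_i\|d_i\|^2\le\Bigl(1-\frac{p_{\min}\sigma^2}m\Bigr)\Phi^k .
\]
Finally, $\Phi^0\le mR_0^2/p_{\min}$, and $m^2\|\bar d\|^2\le\Phi^k$ by the Cauchy--Schwarz inequality.
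\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-affine}]
The claim about \eqref{cimmino} follows from Theorem \ref{thm-cimmino}, with $K=2$. For the lower bound, choose $A_0\in\mathcal B$ that keeps rank $n$ when any one row is deleted. Put $A=\epsilon A_0$, with $\epsilon>0$ small.

\emph{Step 1: without row $j$, the mean iterate stays far from the solution.}
Let $\mathcal L_j$ consist of the vectors $A_0y$, $y\in\R^n$, with the $j$-th entry set to zero. This space has dimension $n$, and $A_0^\top$ is injective on it. For small $\epsilon$ we therefore have
\begin{equation}\label{far}
\|A^\dagger b\|>2K\|b\|\qquad\text{for all }j\text{ and all }0\ne b\in\mathcal L_j .
\end{equation}
Given such $b$, let $A'\in\mathcal B$ be $A$ with row $j$ replaced by $a'=A^\top b/\|A^\top b\|$. With $H=\sum_{i\ne j}a_ia_i^\top$, the Sherman--Morrison formula gives
\[
(A')^\dagger b=\|A^\top b\|\,\frac{H^{-1}a'}{1+\langle a',H^{-1}a'\rangle}.
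\]
The norm of the fraction is at most the condition number of $H$, which is independent of $\epsilon$. So $\|(A')^\dagger b\|\le\|b\|$ for small $\epsilon$, uniformly in $j$ and $b$.

For fixed $k$, the mean $\E_px^k$ is continuous in $p$. Hence (b) also holds for samplings with $p_j=0$. Under such a sampling the runs on $(A,b)$ and $(A',b)$ coincide, because $b_j=0$. Thus, on $(A,b)$,
\begin{equation}\label{near}
\|\E_px^k\|\le2K\|b\|\qquad\text{if }p_j=0\text{ and }b\in\mathcal L_j .
\end{equation}

\emph{Step 2: each row accounts for $n$ dimensions.}
Let $X_i$ act on pairs $(z,b)\in\R^S\times\R^m$ by performing a step on $z$ and keeping $b$. Put $Zb=(z^0,b)$ and $C(z,b)=C_0z-A^\dagger b$. Let $E$ be the minimal module; its construction and Lemma \ref{lem-min} apply equally over $\R$. By (a) and that lemma, $X_{p^0}^k\to0$ on $E$, so $1-X_{p^0}$ is invertible on $E$. On the whole space it has rank at most $S$. Hence $\dim E\le S$.

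Let $p_j=0$, and let $E_j\subset E$ be spanned by the spaces $X_p^kZ\mathcal L_j$, $k\ge0$. By \eqref{near}, the sequence $CX_p^ky$ is bounded for every $y\in E_j$. Suppose that $Zb=(1-X_p)y$ in $E$, with $b\in\mathcal L_j$ and $y\in E_j$. By telescoping, the Ces\`aro means of $CX_p^kZb=\E_px^k-A^\dagger b$ tend to zero. Then \eqref{far} and \eqref{near} force $b=0$. So $\mathcal L_j$ embeds in the cokernel of $1-X_p$ on $E_j$. The kernel of $1-X_p$ on $E_j$, and hence on $E$, has dimension at least $n$.

\emph{Step 3: counting.}
The polynomial $D(p)=\det\bigl(\sum_ip_i(1-X_i)|_E\bigr)$ is homogeneous of degree $\dim E$, and $D(p^0)\ne0$. Whenever the other variables are positive, Step 2 shows that $D$ vanishes to order at least $n$ at $p_j=0$. Thus $p_j^n$ divides $D$ for every $j$, and $S\ge\dim E\ge mn$.
\end{proof}

\end{document}
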